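# Resonances in the decay of metastable states of the $k$-flip Ising game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-flip Ising game, $k$ randomly chosen agents out of $N$ revise their strategies simultaneously. Numerical results suggest that in large systems a larger fraction $\rho=k/N$ prolongs the life of a metastable state. We determine which comparisons of this kind hold regardless of the noise. We consider bistable games on the complete graph and study the barrier, that is, the exponential growth rate of the decay time as $N\to\infty$ at fixed $\rho$. For $0<\rho<\rho'<1$, the barrier at $\rho'$ exceeds the barrier at $\rho$ in every such game if and only if $1-\rho'$ is an integer power of $1-\rho$. For suitable mixtures of three Gaussians, the decay time has arbitrarily many exponentially deep local minima in $k$. For suitable mixtures of four Gaussians and a suitable field, the stable and metastable states exchange roles arbitrarily many times. For Gumbel and Gaussian noise, in contrast, the barrier out of the equilibrium opposed to the field increases strictly with $\rho$.

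## Introduction

Systems of interacting binary units serve as models of magnets [2], neural networks [3, 4] and populations of agents [5, 6]. In discrete time their definition includes the number $k$ of units that are updated together.

For mean-field interactions the extreme cases are well understood. At $k=1$ the dynamics reduces to a birth-and-death chain; see [7] for its metastability and [8] for the role of the noise in equilibrium selection. At $k=N$, with Gumbel noise, the chain is reversible [4], and its optimal trajectories are described in [9]. On lattices, sequential and parallel metastability are compared in [10], and partially parallel updating is studied in [11]. In game theory it is known that the states selected by logit dynamics at vanishing noise can depend on who revises simultaneously [12].

Kovalenko and Leonidov [1] considered all intermediate $k$ on the complete graph. They obtained the transition matrix for arbitrary noise and evaluated the decay time of the metastable state for up to a few hundred agents. For both Gumbel and Gaussian noise they found a U-shaped dependence on $k$. They observed that the minimum moves towards small $\rho=k/N$ as $N$ grows, and they attributed the rising branch to a restoring force proportional to $k$.

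This explanation does not involve the shape of the noise, which raises a question. *For which pairs $\rho<\rho'$ does a large bistable system decay more slowly at $\rho'$, whatever the noise?*

We show that the answer is arithmetic. Apart from $\rho'=1$, the pairs are exactly those with $1-\rho'=(1-\rho)^n$ for an integer $n\ge2$ (Theorem 1). Every other comparison can be reversed by a resonance between the step length of the escape trajectory and the spacing of the modes of the noise. Such resonances can produce any number of minima of the decay time, and any number of changes of the selected equilibrium (Theorem 2). We also give a condition that excludes them, and verify it for the two noises considered in [1] (Theorem 3).

The reduction to a variational problem is a standard Freidlin–Wentzell argument [13, 14], which we include for completeness. The treatment of its minimisers is inspired by the theory of the Frenkel–Kontorova chain [15].

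The paper is organised as follows.

Section 1 sets up the variational problem. Paragraph 1.1 defines the game, paragraph 1.2 computes the cost of one step, paragraph 1.3 introduces the barrier, and paragraph 1.4 describes optimal trajectories.

Section 2 studies the dependence of the barrier on $\rho$. Paragraph 2.1 treats arbitrary noise, paragraph 2.2 constructs the resonances, and paragraph 2.3 treats Gumbel and Gaussian noise.

Appendix A contains the large deviation estimates. Appendices B and C contain two calculations used in paragraph 2.3.

## 1. Large deviations of the $k$-flip dynamics

### 1.1 General description

Each of $N$ agents holds a strategy $\pm1$, and $x$ denotes the fraction holding $+1$. At each step a uniformly random set of $k$ agents revises. Each of them picks the strategy $s$ that maximises $[H+J(2x-1)]s+\varepsilon_s$. Here $J>0$, $H\in\mathbb R$, and all the noise variables are independent and identically distributed. A revising agent therefore picks $+1$ with probability
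$$
p(x)={\rm Prob}\,[\varepsilon_{-1}-\varepsilon_{+1}<2H+2J(2x-1)].\tag{1}
$$

We call the game **bistable** if:

- $p$ is smooth on $[0,1]$, with $0<p<1$ and $p'>0$;
- $p$ has exactly three fixed points $\varphi^-<\varphi^0<\varphi^+$, and $p'(\varphi^\pm)<1<p'(\varphi^0)$.

All games below are bistable. The decay time $T_N(k)$ is the mean first hitting time of the state $\lfloor N\varphi^+\rfloor/N$ from the state $\lfloor N\varphi^-\rfloor/N$.

We use the notation
$$
\bar\rho=1-\rho,\qquad f(x)=x-p(x),\qquad \sigma(z)=\ln\frac z{1-z},\qquad \ell=\sigma\circ p,
$$
$$
S(z)=z\ln z+(1-z)\ln(1-z),\qquad D(z\|q)=S(z)-z\sigma(q)-\ln(1-q).
$$
Thus $D$ is the binary relative entropy, and $f>0$ on $(\varphi^-,\varphi^0)$.

### 1.2 Cost of a step

It is convenient to treat the choice probability as a free parameter $q\in(0,1)$. In a step $x\to y$, let $a$ and $b$ be the fractions of $+1$ among the revising agents before and after revision. Let $u$ be the fraction of $+1$ among the other agents. For $0<\rho\le1$ put
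$$
L_\rho(x,y;q)=\min\big\{\rho S(a)+\bar\rho S(u)-S(x)+\rho D(b\|q)\big\},\tag{2}
$$
where the minimum is over $a,u,b\in[0,1]$ with $x=\rho a+\bar\rho u$ and $y=\rho b+\bar\rho u$. The cost of a step of the game is $L_\rho(x,y)=L_\rho(x,y;p(x))$.

**Lemma 1.**

(a) *The cost (2) is finite exactly when $|x-y|\le\rho$. On this set it is continuous in $(\rho,x,y,q)$, so it is lower semicontinuous everywhere. It is nonnegative and vanishes exactly when $y=\bar\rho x+\rho q$.*

(b) *One has $L_\rho(x,y;q)=D(y\|q)-D(x\|q)+L_\rho(y,x;q)$.*

(c) *If $q<x<y$, the cost is strictly increasing in $\rho$ for $\rho\ge(y-x)/(y-q)$.*

(d) *If $\rho<1$, $0<x,y<1$ and $|x-y|<\rho$, the cost is smooth and $\partial_y^2L>0$. The minimiser satisfies*
$$
\sigma(b)-\sigma(q)=\sigma(u)-\sigma(a),\tag{3}
$$
*and*
$$
\partial_yL=\sigma(b)-\sigma(q),\qquad \partial_xL=\sigma(a)-\sigma(x),\qquad \partial_qL=\frac{\rho(q-b)}{q(1-q)}.\tag{4}
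$$
*When $y>\bar\rho x+\rho q$, these three derivatives have the signs $+,-,-$.*

(e) *If $x\le x'<y'\le y$, $y'<1$ and $q\le q'\le x'$, then $L_\rho(x',y';q')\le L_\rho(x,y;q)$. If $\rho<1$ and the right side is finite, equality requires $(x',y',q')=(x,y,q)$.*

*Proof.* The only free variable in (2) is $w=\bar\rho u$. It ranges over
$$
[\max(0,x-\rho,y-\rho),\ \min(\bar\rho,x,y)].
$$
This interval is nonempty exactly when $|x-y|\le\rho$. Its endpoints and the objective are continuous. Together with the strict convexity of $S$, this gives (a). Exchanging $a$ and $b$ gives (b).

The objective is jointly convex in $(\rho,w)$, being a constant plus a sum of perspectives of convex functions. Hence $L$ is convex in $\rho$. By (a) and (b), its unique minimum is at $\rho=(y-x)/(y-q)$. This gives (c).

In case (d) the interval is nondegenerate, and the $w$-derivative of the objective runs from $-\infty$ to $+\infty$. The Hessian in $(y,w)$ is positive definite. This gives smoothness, $\partial_y^2L>0$, (3) and (4). If the common value in (3) is nonpositive, then $b\le q$ and $u\le x$, so $y\le\bar\rho x+\rho q$. If it is positive, then $b>q$ and $a<x$, which gives the signs.

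For (e) with $\rho<1$ and finite right side, integrate (4) along the segment joining the two triples. The interior of the segment lies in the domain of (d), unless $(x',y')=(x,y)$ and $y-x=\rho$. In that case $b=1$ and the claim is immediate. For $\rho=1$, use $L_1(x,y;q)=D(y\|q)$. ∎

With $\rho=k/N$, the probability of the step $x\to y$ is
$$
\sum_{a,u,b}\frac{\binom k{ka}\binom{N-k}{(N-k)u}}{\binom N{Nx}}\binom k{kb}q^{kb}(1-q)^{k(1-b)}
=\exp\big(-NL_\rho(x,y;q)+o(N)\big).\tag{5}
$$
This follows from Stirling's formula, since the sum runs over the at most $N+1$ lattice points of the above interval for $w$. The error is uniform for $q$ in compact subsets of $(0,1)$.

### 1.3 Barrier and decay time

A **ladder** is a nondecreasing sequence $(x_t)_{t\in\mathbb Z}$ that tends to $\varphi^-$ as $t\to-\infty$ and to $\varphi^0$ as $t\to+\infty$. The **barrier** is
$$
\Delta(\rho)=\inf_{\rm ladders}\ \sum_tL_\rho(x_t,x_{t+1}).\tag{6}
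$$
A finite increasing path from $\varphi^-$ to $\varphi^0$ counts as a ladder, because its endpoints can be repeated at no cost. Truncation shows that these finite ladders give the same infimum.

Let $\widetilde\Delta(\rho)$ be the barrier of the reflected game, with choice probability $1-p(1-x)$. It governs the transition $\varphi^+\to\varphi^-$.

**Proposition 2.** *Let $N\to\infty$ and $k/N\to\rho\in(0,1]$. Then $N^{-1}\ln T_N(k)\to\Delta(\rho)$. The stationary distribution concentrates at $\varphi^+$ if $\Delta(\rho)<\widetilde\Delta(\rho)$, and at $\varphi^-$ if $\Delta(\rho)>\widetilde\Delta(\rho)$.*

The proof is in Appendix A.

General paths reduce to increasing ones as follows. Let $\varphi^-\le x<y\le\varphi^0$, and let $z_0,\dots,z_n$ be a path with $z_0\le x$ and $z_n\ge y$. Its **records** are the distinct values of
$$
m_t=\min\big(y,\max(x,z_0,\dots,z_t)\big).
$$
They form an increasing path from $x$ to $y$. Whenever $m_t<m_{t+1}$, we have $z_t\le m_t<m_{t+1}\le z_{t+1}$. By Lemma 1(e), passing to records does not increase the cost.

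Let $V'=\sigma-\ell$. Lemma 1(b) gives the decomposition
$$
L_\rho(x,y)=V(y)-V(x)+B(x,y)+Q_\rho(x,y),\tag{7}
$$
where
$$
B(x,y)=\int_x^y[\ell(z)-\ell(x)]\,dz\ge0,\qquad Q_\rho(x,y)=L_\rho(y,x;p(x))\ge0 .
$$
Therefore $\Delta(\rho)\ge\Delta_0$, where $\Delta_0=V(\varphi^0)-V(\varphi^-)$ is the usual single-flip barrier. For $\rho<1$, the term $Q_\rho(x,y)$ vanishes exactly when $y=g(x)$, where
$$
g(x)=x+\kappa f(x),\qquad\kappa=\rho/\bar\rho.\tag{8}
$$
For small $\rho$, the map $g$ is an increasing bijection of $[\varphi^-,\varphi^0]$. Its interior orbits are then ladders with $\sum B\le\kappa[\ell(\varphi^0)-\ell(\varphi^-)]$. Hence $\Delta(\rho)\to\Delta_0$ as $\rho\to0$.

### 1.4 Optimal trajectories

**Lemma 3.** *The function $\Delta$ is lower semicontinuous on $(0,1]$, and the infimum in (6) is attained. For $\rho<1$, an optimal ladder is strictly increasing and all its steps are shorter than $\rho$. If $(a_t,u_t,b_t)$ is the minimiser in (2) for the step $x_t\to x_{t+1}$, then*
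$$
\sigma(b_{t-1})-\ell(x_{t-1})+\sigma(a_t)-\sigma(x_t)-\rho\,\ell'(x_t)\,[b_t-p(x_t)]=0.\tag{9}
$$
*As $x_t$ tends to either endpoint $\varphi\in\{\varphi^-,\varphi^0\}$,*
$$
\frac{x_{t+1}-x_t}{f(x_t)}\longrightarrow\frac{\rho}{\bar\rho+\rho p'(\varphi)}<\kappa.\tag{10}
$$

*Proof.* Let $\rho_j\to\rho$, and take ladders whose $\rho_j$-costs tend, along a subsequence, to $\liminf\Delta(\rho_j)$. This number is finite, as one sees from any fixed finite ladder with steps shorter than $\rho$. Shift the indices so that the midpoint of $[\varphi^-,\varphi^0]$ lies in $[x_0,x_1]$, and extract a pointwise limit.

By Fatou's lemma the limit has $\rho$-cost at most $\liminf\Delta(\rho_j)$. Its limits $z$ as $t\to\pm\infty$ therefore satisfy $L_\rho(z,z)=0$. They are thus fixed points of $p$, and the limit is a ladder. This proves semicontinuity and, on taking $\rho_j=\rho$, attainment.

Now let $\rho<1$ and take an optimal ladder. Suppose that some step has length $\rho$, and let $x_{t-1}\to x_t$ be the last such step. Lower $x_t$ by $\epsilon$. The cost of the next step changes by $O(\epsilon)$. For the step itself, $b\ge(y-x)/\rho$, so $\partial_yL\to+\infty$ as $y-x\to\rho$. The total cost decreases, which is impossible.

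If $x_t=\varphi^-<x_{t+1}$, raise $x_t$ by $\epsilon$. If $x_{t-1}<x_t=\varphi^0$, lower $x_t$ by $\epsilon$. In both cases one step acquires a cost $O(\epsilon^2)$, while by Lemma 1(d) the other saves an amount of order $\epsilon$. So the ladder never touches the endpoints. It does not repeat an interior point either, since the repetition has positive cost and can be deleted.

Each $x_t$ can therefore be varied freely, and (4) gives (9).

To prove (10), put $\lambda=\bar\rho+\rho p'(\varphi)\ne1$ and $\xi_t=x_t-\varphi$. By Lemma 1(a) and (d), the quadratic part of $L_\rho(\varphi+\xi,\varphi+\xi')$ is a positive multiple of $(\xi'-\lambda\xi)^2$. By the mean value theorem, (9) takes the form
$$
(\lambda+o(1))\,\xi_{t+1}-(1+\lambda^2+o(1))\,\xi_t+(\lambda+o(1))\,\xi_{t-1}=0 .
$$
We use Poincaré's theorem [16]: if the coefficients of a monic linear recurrence converge and the limiting characteristic roots have distinct moduli, then the ratio of consecutive terms of a nonvanishing solution tends to one of these roots. We apply it forwards in time at $\varphi^0$ and backwards at $\varphi^-$.

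The roots here are $\lambda$ and $1/\lambda$. Monotonicity of the ladder selects $\xi_{t+1}/\xi_t\to1/\lambda$ at both ends. Since $f(x_t)\sim(1-p'(\varphi))\xi_t$ and $1-\lambda=\rho(1-p'(\varphi))$, we obtain (10). ∎

## 2. Dependence of the barrier on $\rho$

### 2.1 Arbitrary noise

**Theorem 1.** *Let $0<\rho<\rho'\le1$. If $\rho'=1$, or if $1-\rho'=(1-\rho)^n$ for an integer $n\ge2$, then $\Delta(\rho)<\Delta(\rho')$ in every bistable game. For every other pair there is a bistable game with $\Delta(\rho)>\Delta(\rho')$.*

We prove the first assertion here and the second in paragraph 2.2.

*Proof of the first assertion.* Let $1-\rho'=\bar\rho^{\,n}$ with $n\ge2$. We first show that, for $|x-y|<\rho'$,
$$
\min_{z_0=x,\ z_n=y}\ \sum_{t=0}^{n-1}L_\rho(z_t,z_{t+1};q)\le L_{\rho'}(x,y;q).\tag{11}
$$
Run $n$ steps with $k=\lfloor\rho N\rfloor$ and with the choice probability frozen at $q$. The set of agents who revise at least once is uniformly distributed given its size $k'$, and $k'/N\to\rho'$ in probability. These agents end at $+1$ independently with probability $q$.

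The $n$-step transition probability is therefore the average over $k'$ of one-step $k'$-flip probabilities. By (5), between lattice approximations of $x$ and $y$ it is at least $\exp(-NL_{\rho'}(x,y;q)-o(N))$. It is also a sum over at most $(N+1)^{n-1}$ paths. Applying (5) to these paths and using lower semicontinuity gives (11).

Take an optimal ladder for $\rho'$. For each of its steps $x\to y$, put $q=p(x)<x$ and choose a minimising path in (11). Replace the step by the records of this path. By Lemma 1(e), each record step satisfies
$$
L_\rho\big(m_t,m_{t+1};p(m_t)\big)\le L_\rho(z_t,z_{t+1};q).
$$
So the $\rho$-cost of the records is at most $L_{\rho'}(x,y)$.

Suppose that equality holds. Then every record step has $p(m_t)=q$ and $(z_t,z_{t+1})=(m_t,m_{t+1})$. As $p$ is strictly increasing, there is just one record step, and it is $(z_t,z_{t+1})=(x,y)$. All the other steps of the path have zero cost. Since $n\ge2$, they contain a nonempty zero-cost loop at $x$ or at $y$. This is impossible, because a zero-cost step multiplies the distance to $q$ by $\bar\rho$.

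Every replacement thus lowers the cost, and $\Delta(\rho)<\Delta(\rho')$.

Finally, put $\rho_j=1-\bar\rho^{\,2^j}$. The sequence $\Delta(\rho_j)$ is strictly increasing. The cost of any finite ladder is continuous at $\rho=1$, so $\lim\Delta(\rho_j)\le\Delta(1)$. Hence $\Delta(\rho)<\Delta(1)$. ∎

In particular, $\Delta$ has no minimiser in $(0,1]$, so the global minimum of $T_N$ lies at $k=o(N)$, as suggested by [1]. The one-step ladder at $\rho=1$ also gives
$$
\Delta_0\le\Delta(\rho)\le D(\varphi^0\|\varphi^-),\qquad0<\rho\le1.\tag{12}
$$

### 2.2 Resonances

Fix $\rho^\circ\in(0,1)$ and define the resonant set
$$
\mathcal R=\{1-(1-\rho^\circ)^{1/n}:\ n=1,2,\dots\}.
$$

**Theorem 2.** *Let $K$ be a nonempty compact subset of $(0,1]\setminus\mathcal R$.*

(a) *There is a bistable game with $0<H<J$, whose noise is an equal mixture of three Gaussians, such that $\sup_{\mathcal R}\Delta<\inf_K\Delta$.*

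(b) *There is a bistable game with $H>J$, whose noise is an equal mixture of four Gaussians, with the following property. As $N\to\infty$ and $k/N\to\rho$, its stationary distribution concentrates at $\varphi^+$ for $\rho\in\mathcal R$ and at $\varphi^-$ for $\rho\in K$.*

Part (a), with $\rho^\circ=\rho'$ and $K=\{\rho\}$, gives the second assertion of Theorem 1.

One can also let $K$ contain one point from each of the first $M+1$ gaps between consecutive elements of $\mathcal R$. For large $N$, part (a) then gives at least $M$ local minima of $k\mapsto T_N(k)$, separated by exponentially larger values. Part (b) gives at least $2M$ changes of the selected equilibrium as $\rho$ varies, with the payoffs and the noise held fixed.

The mechanism can be read from (7). Suppose that $p$ has a plateau of height $q$. A step on the plateau has $Q_\rho=0$ only if it multiplies the distance to $q$ by $1/\bar\rho$. A step has $B=0$ only if it does not straddle an edge of the plateau. Both conditions can be met only if a whole number of steps fits between the edges.

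To make this precise, let $0<q_1<q_2<z_1<z_2<1$ satisfy
$$
z_1-q_2=(1-\rho^\circ)(z_2-q_2),\tag{13}
$$
and put
$$
\Delta_*=D(z_1\|q_1)+D(z_2\|q_2)-D(z_1\|q_2).
$$

**Lemma 4.** *Consider bistable games whose choice probabilities $p_j$ take values in a fixed compact subinterval of $(0,1)$. Suppose that $p_j\to q_1$ on $[0,z_1)$ and $p_j\to q_2$ on $(z_1,z_2)$, and that $\varphi_j^-\to q_1$ and $\varphi_j^0\to z_2$. Then their barriers satisfy*
$$
\limsup_j\ \sup_{\mathcal R}\Delta_j\le\Delta_*<\liminf_j\ \inf_K\Delta_j .
$$

*Proof.* By the first assertion of Theorem 1, $\sup_{\mathcal R}\Delta_j=\Delta_j(\rho^\circ)$. Put
$$
y_i=q_1+(1-\rho^\circ)^i(z_1+\delta-q_1),
$$
with $\delta>0$ so small that $y_1<z_1<y_0<z_2$. For large $m$, consider the ladder $\varphi_j^-,y_m,\dots,y_0,\varphi_j^0$. By Lemma 1(a) and (b), its cost tends, as $j\to\infty$, to
$$
L_{\rho^\circ}(q_1,y_m;q_1)+D(y_0\|q_1)-D(y_m\|q_1)+L_{\rho^\circ}(y_0,z_2;q_2).
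$$
As $m\to\infty$ and $\delta\to0$, this tends to $\Delta_*$ by (13). The first inequality follows.

By dominated convergence, the single-flip barriers of these games tend to $\Delta_*$. Suppose that the second inequality fails. By (7), along a subsequence there are $\rho_j\to\rho\in K$ and ladders $(x_t^j)$ with $\sum_t(B+Q_{\rho_j})\to0$.

Shift the indices so that $(z_1+z_2)/2\in[x_0^j,x_1^j]$. Passing to a further subsequence, assume that $x_t^j\to x_t$ and $p_j(x_t^j)\to c_t$ for every $t$. Since $Q\to0$, Lemma 1(a) gives
$$
x_t=\bar\rho\,x_{t+1}+\rho\,c_t .
$$

Consider the indices $t$ with $x_t<z_2$ and $x_{t+1}>z_1$. They form an interval containing $0$. For each of them, monotonicity of $p_j$ gives $c_t\le q_2$, so $x_t<x_{t+1}$. Since $B\to0$, the limit of $p_j$ equals $c_t$ almost everywhere on $(x_t,x_{t+1})$. This interval meets $(z_1,z_2)$, so $c_t=q_2$ and
$$
z_1\le x_t<x_{t+1}\le z_2,\qquad x_t-q_2=\bar\rho\,(x_{t+1}-q_2).
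$$
Each such step has length at least $\rho(z_1-q_2)$, so their number $n$ is finite. The first starts at $z_1$ and the last ends at $z_2$. Comparison with (13) gives $1-\rho^\circ=\bar\rho^{\,n}$, which contradicts $\rho\in K$. ∎

*Proof of Theorem 2.* Take $J=1/4$. Let the noise be the sum of a uniform variable on a finite set $\mathcal A$ and an independent centred Gaussian of variance $\eta^2/2$. With $\Phi$ the standard normal distribution function, (1) becomes
$$
p(x)=\frac1{|\mathcal A|^2}\sum_{\alpha,\alpha'\in\mathcal A}\Phi\Big(\frac{x+2H-\frac12-(\alpha-\alpha')}{\eta}\Big).\tag{14}
$$
As $\eta\to0$, this tends to a step function.

**(a)** Take $H=1/36$ and $\mathcal A=\{0,\rho^\circ/9,2\}$. On $[0,1]$ the limit takes the successive values $2/9,\ 3/9,\ 6/9,\ 7/9$, with jumps at
$$
z_1=\frac{4-\rho^\circ}9,\qquad z_2=\frac49,\qquad\frac{4+\rho^\circ}9 .
$$
Fixed points of $p$ can accumulate only at $2/9$, $4/9$ and $7/9$, and $p(x)-x$ changes sign near each of these points.

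Near the first and the last, $p'\to0$ uniformly. At a fixed point near $z_2$, the quantity $(x-z_2)/\eta$ stays bounded, because $z_2$ lies strictly between the heights of the two adjacent plateaus. At such a point $p'\to\infty$. Thus in each of the three neighbourhoods all crossings of the diagonal are transversal and have the same direction, so there is exactly one.

The game is therefore bistable for small $\eta$. Relation (13) holds with $q_1=2/9$ and $q_2=1/3$, and Lemma 4 proves (a).

**(b)** Put $(q_1,q_2,q_3)=(11/16,12/16,13/16)$. For $z_2\in(q_2,q_3)$, define $z_1$ by (13), and take
$$
H=5/4,\qquad\mathcal A=\{0,\ 2+z_1,\ 2+z_2,\ 10\}.
$$
On $[0,1]$ the limit of (14) takes the values $q_1,q_2,q_3$, with jumps at $z_1$ and $z_2$. As in (a), the game is bistable for small $\eta$, and its fixed points tend to $q_1,z_2,q_3$. For the reflected game, the two bounds in (12) have the same limit. Hence
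$$
\widetilde\Delta(\rho)\to D(z_2\|q_3)\quad\text{as }\eta\to0,\ \text{uniformly in }\rho.\tag{15}
$$

Consider the continuous function $\psi(z_2)=D(z_2\|q_3)-\Delta_*$ on $[q_2,q_3]$. It is negative at $q_3$, while
$$
\psi(q_2)=D(q_2\|q_3)-D(q_2\|q_1)=\frac14\ln\frac{11^3\cdot5}{13^3\cdot3}=\frac14\ln\frac{6655}{6591}>0 .
$$
Let $z^*$ be its smallest zero, and let $z_2^{(j)}$ increase strictly to $z^*$.

Since $\psi(z_2^{(j)})>0$, Lemma 4 and (15) allow us to choose $\eta_j\to0$ such that the $j$-th game is bistable and $\Delta_j<\widetilde\Delta_j$ on $\mathcal R$. We also take $\eta_j$ so small that the errors in (15) and in the positions of the fixed points are below $1/j$.

This sequence of games satisfies the hypotheses of Lemma 4 with $z_2=z^*$. Since $\psi(z^*)=0$,
$$
\liminf_j\ \inf_K\Delta_j>D(z^*\|q_3)=\lim_j\ \sup_K\widetilde\Delta_j .
$$
For large $j$ we therefore also have $\Delta_j>\widetilde\Delta_j$ on $K$. Proposition 2 completes the proof. ∎

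### 2.3 Gumbel and Gaussian noise

By Theorem 2, any proof that $\Delta$ is increasing must use the shape of the noise. Let
$$
\mathcal S\ell=\frac{\ell'''}{\ell'}-\frac32\Big(\frac{\ell''}{\ell'}\Big)^2
$$
be the Schwarzian derivative of $\ell$.

**Theorem 3.** *Suppose that a bistable game satisfies*
$$
p''>0\quad\text{and}\quad f\cdot\mathcal S\ell\le p''\qquad\text{on }(\varphi^-,\varphi^0).\tag{16}
$$
*Then $\Delta$ is strictly increasing on $(0,1]$. Condition (16) holds in every bistable game with $H\ge0$ and Gumbel or Gaussian noise.*

*Proof.* The last assertion is checked in Appendix C.

Fix $\rho<1$ and an optimal ladder. Call a step $x\to y$ **short** if $y<g(x)$, and **long** otherwise. We shall show that all steps of the ladder are short.

By (3), the quantities $a-p(x)$ and $u-b$ have the same sign. The constraints in (2) give
$$
\bar\rho\,[g(x)-y]=\rho\,[a-p(x)]+\rho\bar\rho\,(u-b),\qquad y-b=\bar\rho\,(u-b).
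$$
Consequently
$$
a-p(x)\ \text{ and }\ y-b\ \text{ have the sign of }\ g(x)-y.\tag{17}
$$

The function $g$ is strictly concave on $[\varphi^-,\varphi^0]$ and fixes both endpoints. So for each interior $x$ there is a unique $h(x)\in(\varphi^-,x)$ with $g(h(x))=x$. On $[\varphi^-,\varphi^0]$ we have $g<x$ to the left of $h(x)$ and $g>x$ to the right. Also $g'(h(x))>0$, so $h$ is smooth. Define
$$
r(x)=\ell'(x)[g(x)-x]-[\ell(x)-\ell(h(x))].\tag{18}
$$
Appendix B shows that, under (16), $r'<0$ at every zero of $r$. Hence $r$ cannot pass from negative to positive values.

Add the left side of (9) to $r(x_t)$, and use $g(x)-x=\rho[g(x)-p(x)]$. This gives
$$
\begin{aligned}
r(x_t)={}&\big[\sigma(b_{t-1})-\sigma(x_t)\big]+\big[\ell(h(x_t))-\ell(x_{t-1})\big]\\
&+\big[\sigma(a_t)-\ell(x_t)\big]+\rho\,\ell'(x_t)\big[g(x_t)-b_t\big].
\end{aligned}
$$
By (17) and the definition of $h$:

- the first two terms are negative if the step into $x_t$ is short, and nonnegative if it is long;
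- the last two terms are positive if the step out of $x_t$ is short, and nonpositive if it is long.

By (10), there are only finitely many long steps. A maximal run of them would begin at a point with $r<0$ and end at a larger point with $r>0$. This is impossible, so all steps are short.

Together with (10), this gives $\sup_t(x_{t+1}-x_t)/f(x_t)<\kappa$. Equivalently,
$$
\sup_t\ \frac{x_{t+1}-x_t}{x_{t+1}-p(x_t)}<\rho .
$$
By Lemma 1(c), a small decrease of $\rho$ makes every step of this ladder strictly cheaper. Thus, for every $\rho\in(0,1)$, we have $\Delta(\hat\rho)<\Delta(\rho)$ for all $\hat\rho<\rho$ close enough to $\rho$.

Now let $0<\rho_1<\rho_2<1$. Being lower semicontinuous, $\Delta$ attains its minimum on $[\rho_1,\rho_2]$. By what we have just shown, it does so only at $\rho_1$. Hence $\Delta(\rho_1)<\Delta(\rho_2)$. The case $\rho_2=1$ is contained in Theorem 1. ∎

## Conclusion

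We have studied how the barrier of a bistable $k$-flip Ising game on the complete graph depends on $\rho=k/N$ as $N\to\infty$. The results are as follows.

- Passing from $\rho$ to a larger $\rho'<1$ raises the barrier in every game exactly when $1-\rho'$ is an integer power of $1-\rho$. Fully parallel updating always gives the largest barrier.
- For suitable Gaussian mixtures, the decay time has arbitrarily many exponentially deep local minima. For others, the selected equilibrium changes arbitrarily many times.
- For Gumbel and Gaussian noise with $H\ge0$, the barrier increases strictly with $\rho$. This establishes, on the exponential scale, the rising branch observed in [1].

These statements concern exponential growth rates. They do not show that $k\mapsto T_N(k)$ is exactly unimodal at finite $N$ for Gumbel or Gaussian noise. We also do not know whether every unimodal noise gives an increasing barrier when $H\ge0$.

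## References

1. A. Kovalenko, A. Leonidov, The $k$-flip Ising game, arXiv:2512.10389 (2025).
2. R. J. Glauber, Time-dependent statistics of the Ising model, *J. Math. Phys.* 4 (1963) 294–307.
3. W. A. Little, The existence of persistent states in the brain, *Math. Biosci.* 19 (1974) 101–120.
4. P. Peretto, Collective properties of neural networks: a statistical physics approach, *Biol. Cybern.* 50 (1984) 51–62.
5. L. Blume, S. Durlauf, Equilibrium concepts for social interaction models, *Int. Game Theory Rev.* 5 (2003) 193–209.
6. J.-P. Bouchaud, Crises and collective socio-economic phenomena: simple models and challenges, *J. Stat. Phys.* 151 (2013) 567–606.
7. M. Cassandro, A. Galves, E. Olivieri, M. E. Vares, Metastable behavior of stochastic dynamics: a pathwise approach, *J. Stat. Phys.* 35 (1984) 603–634.
8. L. Blume, How noise matters, *Games Econ. Behav.* 44 (2003) 251–271.
9. P. Paga, R. Kühn, Large deviations of the finite-time magnetization of the Curie–Weiss random field Ising model, arXiv:1606.00316.
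10. E. N. M. Cirillo, V. Jacquier, C. Spitoni, Metastability of synchronous and asynchronous dynamics, arXiv:2202.13223.
11. F. Bagnoli, T. Matteuzzi, Metastability in the diluted parallel Ising model, *Eur. Phys. J. B* 98 (2025) 224.
12. C. Alós-Ferrer, N. Netzer, The logit-response dynamics, *Games Econ. Behav.* 68 (2010) 413–427.
13. M. I. Freidlin, A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.
14. Y. Kifer, A discrete-time version of the Wentzell–Freidlin theory, *Ann. Probab.* 18 (1990) 1676–1692.
15. S. Aubry, P. Y. Le Daeron, The discrete Frenkel–Kontorova model and its extensions I, *Physica D* 8 (1983) 381–422.
16. S. Elaydi, *An Introduction to Difference Equations*, 3rd ed., Springer, 2005, Chapter 8.
17. Z. W. Birnbaum, An inequality for Mill's ratio, *Ann. Math. Statist.* 13 (1942) 245–246.

## A. Derivation of Proposition 2

Write $\Delta=\Delta(\rho)$ and $G(x)=\bar\rho x+\rho p(x)$. The map $G$ is increasing and has the same fixed points as $p$. Its orbits are exactly the zero-cost paths, and their steps have length at most $\rho\max|f|<\rho$. Fix $\epsilon>0$.

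**(i)** *There is $M$ such that, for large $N$ and from any state, the chain hits $\lfloor N\varphi^+\rfloor/N$ within $M$ steps with probability at least $e^{-N(\Delta+\epsilon)}$.*

Take a finite ladder of cost below $\Delta+\epsilon/2$. By contracting it slightly towards the midpoint of $[\varphi^-,\varphi^0]$ and adding two small end steps, we may assume that all its steps are shorter than $\rho$.

A step of length at most $\delta$ to or from a fixed point has a cost tending to zero with $\delta$. From any point at distance at least $\delta$ from $\varphi^0$, the orbit of $G$ comes within $\delta$ of the stable fixed point on the same side in a bounded number of steps.

Concatenating such pieces with the ladder, we join any initial point to $\varphi^+$ in a bounded number of steps, at cost below $\Delta+3\epsilon/4$. The step lengths stay uniformly below $\rho$. Rounding the path down to the lattice and applying (5) proves (i).

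**(ii)** *For small $\delta$ and large $N$, from any state in $[0,\varphi^-+\delta]$, the probability of reaching $[\varphi^0-\delta,1]$ before returning to $[0,\varphi^-+\delta]$ is at most $e^{-N(\Delta-\epsilon)}$.*

Put $I_\delta=[\varphi^-+\delta,\varphi^0-\delta]$. Passing to records and adding two end steps shows that, for small $\delta$, every upward crossing of $I_\delta$ costs at least $\Delta-\epsilon/2$.

All orbits of $G$ leave $I_\delta$ within some number $m$ of steps. By compactness, the cost of $m$-step paths inside $I_\delta$ has a positive lower bound. So, for some $M'$, every $M'$-step path inside $I_\delta$ costs more than $\Delta$.

On the event in (ii), the first $M'+1$ steps contain either a crossing or an $M'$-step path inside $I_\delta$. There are polynomially many lattice paths of this length. We apply (5) to them; lower semicontinuity and compactness allow $k/N$ to be replaced by $\rho$ in the lower bound on their cost. This proves (ii).

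**Decay time.** By (i), the mean hitting time from any state is at most $Me^{N(\Delta+\epsilon)}$. By (ii) and a union bound over the starting time of a crossing, the chain started at $\lfloor N\varphi^-\rfloor/N$ hits the target by time $t$ with probability at most $te^{-N(\Delta-\epsilon)}$. These bounds give $N^{-1}\ln T_N(k)\to\Delta$.

**Stationary distribution.** Let $\Delta<\gamma<\widetilde\Delta$, take $\epsilon$ small, and run the stationary chain for $\lceil e^{N\gamma}\rceil$ steps. By (i), it hits $\lfloor N\varphi^+\rfloor/N$ with probability tending to one. By (ii) for the reflected game, it makes a downward crossing of $[\varphi^0+\delta,\varphi^+-\delta]$ with probability tending to zero.

Hence every weak limit of the stationary distributions is supported on $[\varphi^0+\delta,1]$. By the law of large numbers for one step, such a limit is $G$-invariant. It is therefore the point mass at $\varphi^+$. The other case follows by reflection. ∎

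## B. Derivation of the sign of $r'$ at zeros of $r$

Assume (16), let $r(x)=0$, and write $h=h(x)$. By (18),
$$
\Lambda:=\ell(x)-\ell(h)=\ell'(x)[g(x)-x].
$$
We use a Sturm comparison of two functions that are positive on $(h,x]$:
$$
U(z)=\frac{\ell(z)-\ell(h)}{\sqrt{\ell'(z)}},\qquad Z(z)=\sqrt{(z-h)\,(g(z)-x)} .
$$
Differentiation gives
$$
\frac{U''}U=-\frac12\mathcal S\ell,\qquad
\frac{Z''}Z=-\frac{\kappa p''(z)}{2(g(z)-x)}-\frac14\Big(\frac1{z-h}-\frac{g'(z)}{g(z)-x}\Big)^2 .
$$
For $h<z<x$ we have $0<g(z)-x<g(z)-z=\kappa f(z)$. Hence, by (16),
$$
\frac{Z''}Z<-\frac{p''}{2f}\le\frac{U''}U .
$$
Both functions have a simple zero at $h$. The Wronskian $U'Z-UZ'$ therefore vanishes at $h$ and is strictly increasing. So $U^2/Z^2$ has positive derivative on $(h,x]$.

Comparing the values of $U^2/Z^2$ at the two endpoints gives
$$
\frac{\ell'(h)}{g'(h)}<\frac{\Lambda}{x-h}.\tag{19}
$$
Its logarithmic derivative at $x$ is positive, that is,
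$$
\frac{2\ell'(x)}\Lambda-\frac{\ell''(x)}{\ell'(x)}-\frac1{x-h}-\frac{g'(x)}{g(x)-x}>0 .
$$
Multiplying by $\Lambda=\ell'(x)[g(x)-x]$, we get
$$
\ell''(x)[g(x)-x]+\ell'(x)[g'(x)-2]<-\frac\Lambda{x-h}.\tag{20}
$$
Since $h'(x)=1/g'(h)$, the left sides of (19) and (20) add up to $r'(x)$. Thus $r'(x)<0$. ∎

## C. Derivation of (16) for Gumbel and Gaussian noise

In both cases $p(x)=F(c(x-x_c))$, where $c>0$ and $x_c=\frac12-\frac H{2J}\le\frac12$. The function $F$ is the logistic distribution function for Gumbel noise, and $F=\Phi$ for Gaussian noise.

The function $f$ is strictly convex on $[x_c,\infty)$, and $f(x_c)\le0$. So it has at most one zero to the right of $x_c$, which gives $\varphi^0\le x_c$. On $(\varphi^-,\varphi^0)$ we therefore have
$$
p''>0,\qquad 0<f<\tfrac12-p .
$$
For Gumbel noise $\ell$ is affine, so $\mathcal S\ell=0$ and (16) holds.

For Gaussian noise, put $s=c(x_c-x)>0$ and
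$$
\mu=\frac{\Phi'(s)}{1-\Phi(s)},\qquad\nu=\frac{\Phi'(s)}{\Phi(s)} .
$$
The chain rule for the Schwarzian derivative, with $\mathcal S\Phi(s)=-1-s^2/2$ and $\mathcal S\sigma(p)=1/[2p^2(1-p)^2]$, gives
$$
c^{-2}\mathcal S\ell=\tfrac12\big[(\mu+\nu)^2-s^2-2\big].
$$
Also $c^{-2}p''=s\Phi'(s)$ and $f<\Phi(s)-\frac12$.

A standard Gaussian conditioned to exceed $s$ has variance $1-\mu(\mu-s)$. Hence $\mu'=\mu(\mu-s)<1$, which is Birnbaum's inequality [17]. It gives $\mu^2<s\mu+1\le\frac12(s^2+\mu^2)+1$, so $\mu^2<s^2+2$. It also gives $\mu\le s+\mu(0)<s+0.8$. Finally, $\nu\le\nu(0)<0.8$. Therefore
$$
c^{-2}\mathcal S\ell\le\nu\,(\mu+\nu/2)\le\frac{\Phi'(s)}{\Phi(s)}\,(s+1.2).
$$
It remains to check that
$$
\big(\Phi(s)-\tfrac12\big)(s+1.2)\le s\,\Phi(s).
$$
This is equivalent to $1.2\,(\Phi(s)-\frac12)\le s/2$, which holds because $\Phi(s)-\frac12\le s/\sqrt{2\pi}<0.4\,s$. ∎
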